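# Circular Engression Without Global Optimization: Every Stationary Point Is Optimal over Slope-Constrained Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular engression fits the conditional law of an angle by minimizing a generalized circular energy score (GCES) over a class of generators. Its population guarantee requires a correctly specified class and a global minimizer of a nonconvex risk. Both requirements are removed here for monotone generators that wind once around the circle and have bounded slopes. For every proper GCES and every data distribution, including an empirical one, each stationary point is shown to be a global minimizer. A counterexample shows that the slope bound cannot be dropped. For the chordal score and similar scores, a Polyak–Łojasiewicz inequality is proved uniformly over all sufficiently rich convex submodels. Consequently, every stationary point of the empirical loss attains the minimax rate up to a logarithm, at every smoothness above one. One pass of projected stochastic gradient descent attains the exact rate from any initialization.

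## 1 Introduction

Wind directions, object orientations and times of day are angles, and their conditional laws are often skewed or multimodal. The ANGLE method of Pathak, Roy and Chakraborty (2026) represents such a law by a generator $g(x,\varepsilon)$ trained with a GCES loss. The method rests on their Theorem 1. It says that if the score is strictly proper and the class contains a generator of the true conditional law, then every *global* minimizer of the population risk recovers that law.

Training, however, returns a stationary point at best. Suppose that a wind model has placed part of its mass in a cluster far from the prevailing directions. Moving this mass may require crossing a region that the score penalizes, so that no small change of the generator helps. We show that such traps exist even for strictly proper scores.

We also show that a bound on the slope removes all of them. A generator that winds once around the circle with bounded slope leaves a thin layer of mass everywhere, and a slight shift of this layer carries mass between distant places. The argument survives the sharing of information across covariates because Lipschitz constraints on a monotone generator are also linear constraints on its inverse. Our contributions are as follows.

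**(a) Guarantee at stationary points.** For every proper GCES, every stationary point over the slope-constrained class is globally optimal. Correct specification is not needed (Theorem 1). The statement fails without the slope bound (Proposition 1).

**(b) Finite-dimensional models.** For scores such as the chordal one, a Polyak–Łojasiewicz inequality holds on every convex submodel that approximates the class to a fixed accuracy (Theorem 2).

**(c) Finite samples.** We bound the risk of all stationary points of the empirical ANGLE loss, with any number $m\ge2$ of noise draws (Theorem 3), and of stochastic gradient descent (Theorem 4). For sufficiently large $m$ the rates are minimax, up to a logarithm in the first case (Corollary 1).

### 1.1 Background

Engression is due to Shen and Meinshausen (2025). Finite-sample bounds for it have been obtained by Chai, Fan and Gu (2026), Huang, Xu and Zhu (2026), Chen, Guo and Shen (2026), and Tan, Li and Xue (2026). The preprint arXiv:2612.09302 treats monotone generators with fixed $m$. To our knowledge, none of these results covers arbitrary stationary points. Minimax rates for Euclidean responses are given by Pic et al. (2023) and Kunkel, Trabs and Gneiting (2026).

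The optimization of kernel discrepancies has mostly been studied without covariates. The distance kernel on the line is convex in the quantile function (Duong et al., 2024), but this fails on the circle. Boufadène and Vialard (2023) treat the Coulomb kernel and derive a gradient inequality from a lower bound on the density. Chizat et al. (2026) prove global convergence for that kernel and local convergence for smoother ones. Rosenzweig, Slepčev and Wang (2026) treat energy kernels, and Lin and Rigollet (2026) treat general kernels with a uniform target. Theorem 1 allows every proper kernel, every target, and constraints that couple different covariate values, at the price of restricting the generator.

Several ideas are borrowed. Optimizing through a convex reparametrization is known as hidden convexity (Fatkhullin, He and Hu, 2024). Baptista, Marzouk and Zahm (2024) obtain a benign landscape for monotone transport maps fitted by likelihood. Lifted circular distribution functions appear in Delon, Salomon and Sobolevski (2010). Combining a global gradient bound with local strong convexity follows Mei, Bai and Montanari (2018).

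### 1.2 Organization and Notations

Section 2 introduces the model class and the main theorem. Section 3 gives the finite-sample results, and Section 4 discusses limitations. All proofs are in the Appendix.

Angles are measured in turns, so the circle is $\mathbb R/\mathbb Z$. We write $\nu_x$ for the law of $Y$ given $X=x$, and $\mu_{g,x}$ for the law of $g(x,\varepsilon)\bmod 1$, where $\varepsilon\sim\mathcal U(0,1)$ is independent of $(X,Y)$. Fourier coefficients are $\hat\mu(r)=\int e^{-2\pi \iota r\theta}\mu(d\theta)$. A subclass is *$\delta$-dense* in a class if every member of the class is within $\delta$ of it in $\|\cdot\|_\infty$.

## 2 Methodology

A GCES is given by a continuous, even, $1$-periodic function $f$, which we normalize by $f(0)=0$. In the notation of Pathak et al., $f(\theta)=\mathcal F(\mathrm d(2\pi\theta,0))$. The chordal score has $f(\theta)=2|\sin\pi\theta|$.

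Put $a_r=-\hat f(r)$ for $r\neq0$. The score is proper if and only if all $a_r\ge0$, and strictly proper if and only if all $a_r>0$ (Steinwart and Ziegel, 2021). We assume propriety throughout. Then $f\ge0$, $A=\frac12\sum_{r\ne0}a_r<\infty$, and the divergence of the score is the squared Hilbert seminorm

$$
D(\mu,\nu)=-\frac12\iint f(\theta-\theta')\,(\mu-\nu)(d\theta)\,(\mu-\nu)(d\theta')=\frac12\sum_{r\ne0}a_r|\hat\mu(r)-\hat\nu(r)|^2 .
$$

With $\varepsilon'$ an independent copy of $\varepsilon$, the population risk is

$$
R(g)=\mathbf E\Big[f(g(X,\varepsilon)-Y)-\tfrac12f(g(X,\varepsilon)-g(X,\varepsilon'))\Big]=\mathbf E\,D(\mu_{g,X},\delta_Y). \tag{2.1}
$$

It differs by a constant from the excess risk $\mathcal E(g)=\mathbf E\,D(\mu_{g,X},\nu_X)$.

**Definition 1 (Slope-constrained generators).** Let $L>1$ and let $\omega:\mathcal X\times\mathcal X\to[0,\infty]$ be symmetric. The class $\mathcal M$ consists of the measurable $g:\mathcal X\times\mathbb R\to\mathbb R$ such that

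- (G1) $g(x,u+1)=g(x,u)+1$ and $\int_0^1\{g(x,u)-u\}\,du=0$;
- (G2) $0\le g(x,v)-g(x,u)\le L(v-u)$ for $u\le v$;
- (G3) $|g(x,u)-g(x',u)|\le\omega(x,x')$.

The centering in (G1) only fixes the origin of the noise. Condition (G3) covers Lipschitz and Hölder dependence on Euclidean or circular covariates. The class is convex, but $R$ is in general not convex on it (Remark A.1).

Call $g\in\mathcal M$ *stationary* if $R(\tilde g)\ge R(g)-o(\|\tilde g-g\|_\infty)$ as $\tilde g\to g$ in $\mathcal M$. Every local minimizer is stationary. Write $R'(g;h)$ for the one-sided directional derivative. Call $g$ *first-order stationary* in a convex class if $R'(g;\tilde g-g)\ge0$ for all $\tilde g$ in that class. Let $\Delta(g)=R(g)-\inf_{\mathcal M}R$.

**Theorem 1 (Population level guarantee at stationary points).** *Let the score be proper and let $(X,Y)$ have any distribution.*

*(A) For all $g\in\mathcal M$ and $0<\rho\le L$,*

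$$
\Delta(g)\le\frac L\rho\,\sup\big\{R(g)-R(\tilde g):\tilde g\in\mathcal M,\ \|\tilde g-g\|_\infty\le\rho\big\}. \tag{2.2}
$$

*Hence every stationary point is a global minimizer. If $f\in C^1[0,1]$, with one-sided derivatives at the endpoints, so is every first-order stationary point.*

*(B) If $g$ is stationary, then for all $\tilde g\in\mathcal M$,*

$$
\mathcal E(g)+\mathbf E\,D(\mu_{g,X},\mu_{\tilde g,X})\le\mathcal E(\tilde g). \tag{2.3}
$$

*In particular, if the score is strictly proper and $\mathcal M$ is correctly specified, then $\mu_{g,x}=\nu_x$ for $\mathbf P_X$-almost every $x$. Without correct specification, $\mathcal E(g)\le A/L^2$ whenever $|\nu_x(I)-\nu_{x'}(I)|\le\omega(x,x')/L$ for all $x,x'$ and all arcs $I$.*

*(C) Let $f$ be $\ell$-Lipschitz, and let $\mathcal N\subset\mathcal M$ be $\delta$-dense, not necessarily convex. Let $2\delta\le\rho\le2L$. If $g\in\mathcal N$ minimizes $R$ among the members of $\mathcal N$ within distance $\rho$ of $g$, then $\Delta(g)\le4L\ell\delta/\rho$.*

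Parts (A) and (B) apply to all the kernels in Table 1 of Gneiting (2013), from which Pathak et al. choose their geodesic scores. They also apply to the empirical law of a sample, with the noise integrated out. Part (C) applies to any family of deep networks that is dense in $\mathcal M$.

The condition on arcs in (B) is vacuous if $\omega=\infty$ off the diagonal. The order $L^{-2}$ is sharp. Indeed, every $\mu_{g,x}$ dominates $1/L$ times the uniform law, so $\mathcal E(g)\ge a_1/L^2$ when each $\nu_x$ is a point mass.

Some restriction on the generator is necessary.

**Proposition 1 (The slope bound is needed).** *Let $f(\theta)=1-\cos^3(2\pi\theta)+\zeta|\sin\pi\theta|$, which gives a strictly proper score that increases with distance. For all small $\zeta>0$ there are a law $\nu$ with a smooth positive density and a nondecreasing generator $g$ satisfying (G1), with no covariates, such that:*

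- *the law of $g$ is not $\nu$;*
- *$R(\tilde g)\ge R(g)$ for every measurable $\tilde g$ with $\|\tilde g-g\|_\infty\le1/200$.*

### 2.1 Model Architecture

From now on $\mathcal X=[0,1]^d$, $\omega(x,x')=K\|x-x'\|_1$, and $\|\cdot\|$ is the norm of $L^2([0,1]^{d+1})$.

Let $V_1$ be a $D_1$-dimensional space of continuous functions of $x$. Let $V_2$ be a $D_2$-dimensional space of continuous, $1$-periodic functions of $u$ with mean zero. We train over

$$
\mathcal C=\{g\in\mathcal M:\ g(x,u)-u\in V_1\otimes V_2\}. \tag{2.4}
$$

This is a network with fixed features, a skip connection from the noise, and linear constraints on its last layer. The set $\mathcal C$ is compact and convex.

Our main example, $\mathcal C_J$, uses Fourier features. Here $V_1$ consists of the trigonometric polynomials of period $2$ and degree at most $J$ in each coordinate. The space $V_2$ consists of those of period $1$, degree at most $J$ and mean zero. By Lemma A.5, $\mathcal C_J$ is $\delta_J$-dense in $\mathcal M$ with $\delta_J\to0$.

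## 3 Statistical Inference at Stationary Points

**Assumption 1.** The function $f$ belongs to $C^2[0,1]$. The covariate has a density bounded by $B$, and each $\nu_x$ has a continuous density bounded by $B$.

**Assumption 2.** The score is strictly proper and $f'(0+)>0$. The densities in Assumption 1 are at least $1/B$, and those of the $\nu_x$ have a common modulus of continuity. There is $q\in\mathcal M$ with $\mu_{q,x}=\nu_x$ for all $x$.

The chordal score meets both conditions on $f$. The Wendland and multiquadric scores meet the one in Assumption 1. The generator $q$ need not lie in the submodel used for training.

Below, constants depend only on $f,d,B,L,K$ and the modulus of continuity. They never depend on the submodel, on $n$ or on $m$.

### 3.1 A Uniform Gradient Inequality

For a compact convex $\mathcal C\subset\mathcal M$ and $g\in\mathcal C$, define

$$
\Gamma(g)=\max_{\tilde g\in\mathcal C}\big\{-R'(g;\tilde g-g)-\|\tilde g-g\|^2\big\}.
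$$

This is the constrained analogue of the squared norm of the gradient (Karimi, Nutini and Schmidt, 2016). It vanishes exactly at the first-order stationary points in $\mathcal C$.

**Theorem 2.** *Let $\mathcal C\subset\mathcal M$ be compact, convex and $\delta$-dense, with $\delta\le1$.*

*(A) Under Assumption 1, $\Delta(g)^2\le C\{\Gamma(g)+\delta\}$ for all $g\in\mathcal C$.*

*(B) Under Assumptions 1 and 2, $\mathcal E(g)\asymp\|g-q\|^2$ on $\mathcal M$. Moreover, there are constants $\delta_0,C_0>0$ such that, if $\delta\le\delta_0$,*

$$
R(g)-\min_{\mathcal C}R\le C_0\,\Gamma(g)\qquad\text{for all }g\in\mathcal C. \tag{3.1}
$$

Thus a fixed amount of richness excludes all spurious stationary points.

### 3.2 Stationary Points of the Empirical Loss

Take an i.i.d. sample of size $n\ge2$ and independent uniform draws $\varepsilon_{ij}$, $j\le m$, where $m\ge2$. The empirical loss of Pathak et al. is $\widehat R=n^{-1}\sum_i\widehat R_i$, with

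$$
\widehat R_i(g)=\frac1m\sum_{j}f(g(X_i,\varepsilon_{ij})-Y_i)-\frac1{2m(m-1)}\sum_{j\ne k}f(g(X_i,\varepsilon_{ij})-g(X_i,\varepsilon_{ik})).
$$

Let $\mathcal C$ be as in (2.4) and $\delta$-dense, with $\delta\le1$. Let $\mathcal S$ be the set of first-order stationary points of $\widehat R$ in $\mathcal C$. It contains all local minimizers. Put

$$
v_n=\frac{D_1}{n}\Big(1+\frac{D_2}{m}\Big).
$$

**Theorem 3.** *(A) Under Assumption 1, $\mathbf E\sup_{g\in\mathcal S}\Delta(g)\le C(\delta+v_n\log n)^{1/2}$.*

*(B) Under Assumptions 1 and 2, if $\delta\le\delta_0$, then*

$$
\mathbf E\sup_{g\in\mathcal S}\mathcal E(g)\le C\Big(\min_{g\in\mathcal C}\|g-q\|^2+v_n\log n\Big).
$$

### 3.3 Stochastic Gradient Descent

Start from any $g_1\in\mathcal C$. Let $\xi_i\in V_1\otimes V_2$ be the $L^2$ gradient of $\widehat R_i$ at $g_i$, given explicitly by (A.6). With $\Pi_{\mathcal C}$ the $L^2$ projection onto $\mathcal C$, set

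$$
g_{i+1}=\Pi_{\mathcal C}\Big(g_i-\frac{\gamma}{i+1}\,\xi_i\Big),\qquad \bar g=\frac2{n(n+1)}\sum_{i=1}^n i\,g_i .
$$

**Theorem 4.** *Under Assumptions 1 and 2, if $\delta\le\delta_0$ and $\gamma\ge3C_0$, then*

$$
\mathbf E\,\mathcal E(\bar g)\le C\Big(\min_{g\in\mathcal C}\|g-q\|^2+\gamma^2v_n\Big).
$$

### 3.4 Minimax Optimality

Fix $\beta>1$ and $B>1$. Let $\mathcal P_\beta$ consist of the laws for which $X$ has a density in $[1/B,B]$ and $Y=q(X,\varepsilon)\bmod1$. Here $q$ satisfies (G1), $1/B\le\partial_uq\le B$, and the Hölder norm $\|q-u\|_{C^\beta}$ is at most $B$.

**Corollary 1.** *Let $f$ satisfy the conditions in Assumptions 1 and 2. Take $L,K>B$, $\mathcal C=\mathcal C_J$ and $m\ge J$. The following hold for large $n$, uniformly over $\mathcal P_\beta$, with constants that may also depend on $\beta$ and $\gamma$.*

*(A) If $J\asymp(n/\log n)^{1/(2\beta+d)}$, then $\mathbf E\sup_{g\in\mathcal S}\mathcal E(g)\le C(\log n/n)^{2\beta/(2\beta+d)}$.*

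*(B) If $J\asymp n^{1/(2\beta+d)}$ and $\gamma\ge3C_0$, then $\mathbf E\,\mathcal E(\bar g)\le Cn^{-2\beta/(2\beta+d)}$.*

*(C) Every estimator of the conditional law has worst-case expected excess risk at least $cn^{-2\beta/(2\beta+d)}$ over $\mathcal P_\beta$.*

*For fixed $m\ge2$, parts (A) and (B) hold with $d+1$ in place of $d$.*

## 4 Discussion

Over slope-constrained generators, the population guarantee of circular engression holds at every stationary point, and misspecification costs only the approximation error. For the chordal score, the guarantee persists in finite-dimensional models and finite samples at the minimax rate.

Three limitations remain. The theorem of Pathak et al. allows an arbitrary class, whereas ours restricts it; Proposition 1 shows that this cannot be avoided altogether. Theorem 1(C) concerns optimality in a neighbourhood of functions, and it says nothing about stationary points in the hidden weights of a deep network. Finally, for scores with $f'(0+)=0$, our bound for finite-dimensional models is the slower one in Theorem 3(A). Whether their stationary points attain the minimax rate is left open.

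## Appendix A: Mathematical Proofs

### A.1 Auxiliary Lemmas

For $g\in\mathcal M$ let $\Phi_g(x,\theta)=\max\{u:g(x,u)\le\theta\}$, so that

$$
g(x,u)\le\theta\iff u\le\Phi_g(x,\theta). \tag{A.1}
$$

We suppress $x$ when it is fixed.

**Lemma A.1.** *The map $g\mapsto\Phi_g$ is a bijection from $\mathcal M$ onto the set of measurable $\Phi$ that are right-continuous in $\theta$ and satisfy*

- *(F1) $\Phi(x,\theta+1)=\Phi(x,\theta)+1$ and $\int_0^1\{\Phi(x,\theta)-\theta\}\,d\theta=0$;*
- *(F2) $\Phi(x,\theta+s)\ge\Phi(x,\theta)+s/L$ for $s\ge0$;*
- *(F3) $\Phi(x',\theta)\le\Phi(x,\theta+\omega(x,x'))$ whenever $\omega(x,x')<\infty$.*

*The Stieltjes measure of $\Phi_g(x,\cdot)$ on the circle is $\mu_{g,x}$. Also $|g-u|\le\frac12$, $|\Phi_g-\theta|\le\frac12$, and for $g,\tilde g\in\mathcal M$,*

$$
\int_0^1|g-\tilde g|\,du=\int_0^1|\Phi_g-\Phi_{\tilde g}|\,d\theta. \tag{A.2}
$$

*Proof.* Given $\Phi$, the inverse map is $g(u)=\min\{\theta:\Phi(\theta)\ge u\}$. It satisfies (A.1), which transfers measurability, monotonicity and periodicity in both directions.

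Under (G2) we have $g(\Phi(\theta)+s/L)\le\theta+s$, which is (F2). Under (F2) we have $\Phi(g(u)+Ls)\ge u+s$, which gives (G2).

Write $\omega=\omega(x,x')$. Under (G3), the point $u=\Phi(x',\theta)$ satisfies $g(x,u)\le\theta+\omega$, which is (F3). Under (F3), the point $\theta=g(x',u)$ satisfies $u\le\Phi(x,\theta+\omega)$. Hence $g(x,u)\le g(x',u)+\omega$, and (G3) follows by symmetry.

Now consider $\chi(u,\theta)=\mathbf 1\{\theta<g(u)\}-\mathbf 1\{\theta<\tilde g(u)\}$. It is invariant under the shift by $(1,1)$. Its integral over $[0,1)\times\mathbb R$ therefore equals its integral over $\mathbb R\times[0,1)$, which gives
$$\int_0^1(g-\tilde g)\,du=\int_0^1(\Phi_{\tilde g}-\Phi_g)\,d\theta .$$
Taking $\tilde g(u)=u$ shows that the two centering conditions are equivalent. The same argument applied to $|\chi|$ gives (A.2).

By (A.1), $\{u:\theta<g(u)\le\theta'\}=(\Phi(\theta),\Phi(\theta')]$, which identifies the law. Finally, integrate $g(u-s)\le g(u)\le g(u+s)$ over $s\in[0,1]$ and use (G1) to get $|g(u)-u|\le\frac12$. The same argument applies to $\Phi$. ∎

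**Lemma A.2.** *For $g_0,g_1\in\mathcal M$ and $t\in[0,1]$ there is $g_t\in\mathcal M$ with $\|g_t-g_0\|_\infty\le Lt$ and*

$$
R(g_t)=(1-t)R(g_0)+tR(g_1)-t(1-t)\,\mathbf E\,D(\mu_{g_0,X},\mu_{g_1,X}). \tag{A.3}
$$

*Proof.* Conditions (F1)–(F3) are linear equalities and inequalities in $\Phi$. So $\Phi_t=(1-t)\Phi_{g_0}+t\Phi_{g_1}$ corresponds to some $g_t\in\mathcal M$, whose law is $(1-t)\mu_{g_0,x}+t\mu_{g_1,x}$. Since $D$ is a squared Hilbert seminorm, (2.1) gives (A.3).

By Lemma A.1, $|\Phi_t-\Phi_{g_0}|\le t$. At $\theta=g_0(u)$, (F2) gives
$$\Phi_t(\theta+Lt)\ge\Phi_t(\theta)+t\ge\Phi_{g_0}(\theta)\ge u .$$
Thus $g_t(u)\le g_0(u)+Lt$. Exchanging the roles of $g_t$ and $g_0$ gives the other inequality. ∎

For $g\in\mathcal M$, the risk can be written as

$$
R(g)=\mathbf E\Big[\int_0^1f(g(X,u)-Y)\,du-\iint_{0\le v<u\le1}f(g(X,u)-g(X,v))\,du\,dv\Big]. \tag{A.4}
$$

By (G1) and (G2), the argument of $f$ in the double integral stays in $[0,1]$. Only the restriction of $f$ to $[0,1]$ matters there. We write $\ell$ for the Lipschitz constant of $f$, and $\lambda=2f'(0+)\ge0$ when this derivative exists.

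**Lemma A.3.** *Under Assumption 1, $R$ is twice continuously differentiable along segments in $\mathcal M$. The derivative $R'(g;h)$ is linear in $h$, with $|R'(g;h)|\le2\ell\|h\|_\infty$. The second derivative satisfies $|R''(g;h)|\le\Lambda\|h\|^2$ for a constant $\Lambda\ge1$.*

*If Assumption 2 also holds, then $R'(q;\cdot)=0$ and $\kappa:=\inf_{r\neq0}4\pi^2r^2a_r>0$. Moreover, there is a constant $\eta>0$ such that, for $g\in\mathcal M$ and $h\in\mathcal M-\mathcal M$,*

$$
R''(g;h)\ge\frac{\kappa}{2B^2}\|h\|^2\qquad\text{whenever }\|g-q\|_\infty\le\eta .
$$

*Proof.* Let $p=-f''$ on $[0,1]$. It extends to a continuous even periodic function, and $f''=\lambda\delta_0-p$ as a distribution on the circle. Fix $x$, and identify $\nu=\nu_x$ with its density. Then $b=f*\nu$ is $C^2$, with $b''=\lambda\nu-p*\nu$.

By (A.4), the first two derivatives of the conditional risk are

$$
\int b'(g)\,h\,du-\iint_{v<u}f'(g(u)-g(v))\,(h(u)-h(v))\,du\,dv
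$$

and

$$
H_g[h]=\int b''(g)\,h^2\,du+\frac12\iint p(g(u)-g(v))\,(h(u)-h(v))^2\,du\,dv. \tag{A.5}
$$

In particular $|H_g[h]|\le(\lambda B+2\|p\|_\infty)\int h^2du$. Averaging over $X$ proves the first set of claims.

Now let Assumption 2 hold. The function $q$ is strictly increasing with law $\nu$, and $f'$ is odd. So at $g=q$ the double integral in the first derivative equals $\int b'(q)h\,du$, and $R'(q;\cdot)=0$.

Next, $4\pi^2r^2a_r=\lambda-\hat p(r)$ is positive for each $r\ne0$ and tends to $\lambda>0$. Hence $\kappa>0$.

Put $\varphi(\theta)=h(\Phi_q(\theta))\,\nu(\theta)$. Then $\int\varphi\,d\theta=\int h\,du=0$ by (G1). Expanding the square in (A.5) cancels the term $p*\nu$, and the substitution $\theta=q(u)$ gives

$$
H_q[h]=\lambda\int\varphi^2-\iint p(\theta-\theta')\varphi(\theta)\varphi(\theta')=\sum_{r\ne0}4\pi^2r^2a_r|\hat\varphi(r)|^2\ge\kappa\int\varphi^2\ge\frac\kappa B\int h^2du .
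$$

The functions $b''$ and $p$ have a modulus of continuity that does not depend on $x$. So for small $\eta$, (A.5) gives $|H_g[h]-H_q[h]|\le\frac{\kappa}{2B}\int h^2du$ whenever $\|g-q\|_\infty\le\eta$. Average over $X$, whose density is at least $1/B$. ∎

**Remark A.1.** Let $h$ have mean zero and concentrate near $u_0$. Then $H_g[h]/\int h^2$ approaches $\lambda\nu+p*(\mu_g-\nu)$, evaluated at $\theta_0=g(u_0)$. For the chordal score $p=\pi^2f$. The limit is then negative when $\mu_g$ is concentrated near $\theta_0$ and $\nu$ near its antipode. So $R$ is not convex on $\mathcal M$ for large $L$.

**Lemma A.4.** *Let $W_1,\dots,W_N$ be independent, and let $\mathcal Z$ be a finite family of functions bounded in absolute value by $1/\tau$. Then*

$$
\mathbf E\max_{Z\in\mathcal Z}\frac1N\sum_i\big\{Z(W_i)-\mathbf E[Z(W_i)+\tau Z(W_i)^2]\big\}\le\frac{\log|\mathcal Z|}{\tau N}.
$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the exponential of $\tau$ times each sum has mean at most $1$. Bound the maximum of the exponentials by their sum, and apply Jensen's inequality. ∎

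**Lemma A.5.** *The class $\mathcal C_J$ is $\delta_J$-dense in $\mathcal M$, with $\delta_J\to0$. If $L,K>B$, then $\min_{g\in\mathcal C_J}\|g-q\|\le CJ^{-\beta}$ for all large $J$, uniformly over $\mathcal P_\beta$.*

*Proof.* Extend $g\in\mathcal M$ to $x\in\mathbb R^d$ by replacing each $x_j$ with $\operatorname{dist}(x_j,2\mathbb Z)$. The extension is $2$-periodic in each $x_j$ and still satisfies (G1)–(G3). So does every translate $g(x-y,u-w)+w$. Average these translates against a product of Fejér kernels of degree $J$. The result lies in $\mathcal C_J$ by convexity. It converges to $g$ uniformly over $\mathcal M$, because the class is uniformly Lipschitz.

For the second claim, extend $q-u$ to a function that is $2$-periodic in each $x_j$ and $1$-periodic in $u$, with $C^\beta$ norm at most $C$. By Jackson's theorem, its de la Vallée-Poussin mean of degree at most $J$ has uniform error $O(J^{-\beta})$. These means commute with differentiation, so the gradient has error $O(J^{1-\beta})$.

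Subtracting the mean over $u$ preserves both estimates on $[0,1]^d$, where $q-u$ has mean zero. Since $1/B\le\partial_uq\le B<L$ and $|\partial_{x_j}q|\le B<K$, the resulting generator lies in $\mathcal M$ for large $J$. ∎

### A.2 Proof of Theorem 1

*Proof of (A).* Let $g_1\in\mathcal M$ be arbitrary, and apply Lemma A.2 with $g_0=g$ and $t=\rho/L$. Then $\|g_t-g\|_\infty\le\rho$ and $R(g)-R(g_t)\ge t\{R(g)-R(g_1)\}$. Taking the supremum over $g_1$ gives (2.2). At a stationary point the supremum in (2.2) is $o(\rho)$, so $\Delta(g)=0$.

Now let $f\in C^1[0,1]$. Let $f_0$ be the periodic extension of $\frac\lambda2\theta(1-\theta)$ from $[0,1]$. Then $f-f_0\in C^1(\mathbb R)$, and $f_0(\theta)+\frac\lambda2\theta^2$ is convex on $\mathbb R$. Hence
$$f(z+h)\ge f(z)+f'(z;h)-o(|h|)$$
uniformly in $z$. The double integral in (A.4) involves only the $C^1$ function $f|_{[0,1]}$. Therefore
$$R(\tilde g)\ge R(g)+R'(g;\tilde g-g)-o(\|\tilde g-g\|_\infty),$$
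and a first-order stationary point is stationary.

*Proof of (B).* Apply (A.3) with $g_0=g$ and $g_1=\tilde g$. By (A), $R(g_t)\ge R(g)$. Dividing by $t$ and letting $t\downarrow0$ gives (2.3). Under correct specification we may take $\mathcal E(\tilde g)=0$. Then $\mathcal E(g)=0$, and strict propriety gives the claim.

For the last assertion, let $\Psi(x,\cdot)$ be the right-continuous function that satisfies (F1) and has Stieltjes measure $\nu_x$. The difference $\Psi(x,\cdot)-\Psi(x',\cdot)$ has mean zero and oscillation at most $\omega(x,x')/L$. So it is bounded by $\omega(x,x')/L$.

The function $\Phi=(1-1/L)\Psi+\theta/L$ satisfies (F1) and (F2). It also satisfies (F3), because
$$\Phi(x',\theta)\le\Phi(x,\theta)+\omega(x,x')/L\le\Phi(x,\theta+\omega(x,x')).$$
The corresponding generator has excess risk $L^{-2}\,\mathbf E\,D(\mathcal U,\nu_X)\le A/L^2$, where $\mathcal U$ is the uniform law.

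*Proof of (C).* By (2.1), $R$ is $2\ell$-Lipschitz for $\|\cdot\|_\infty$. Any $\tilde g\in\mathcal M$ within $\rho/2$ of $g$ is within $\delta$ of a member of $\mathcal N$, and this member is within $\rho$ of $g$. So $R(g)-R(\tilde g)\le2\ell\delta$. Apply (2.2) with radius $\rho/2$. ∎

### A.3 Proof of Proposition 1

Write $f_\zeta$ and $D_\zeta$ for the score function and its divergence. The function $f_0=1-\frac34\cos2\pi\theta-\frac14\cos6\pi\theta$ gives a proper score, and the chordal term makes $f_\zeta$ strictly proper. Let

$$
\mu_0=\tfrac38(\delta_{1/8}+\delta_{-1/8})+\tfrac14\delta_{1/2},\qquad \nu_0=\tfrac12(\delta_{1/6}+\delta_{-1/6}).
$$

The first and third Fourier coefficients of $\mu_0-\nu_0$ are $-s$ and $s$, where $s=(6-3\sqrt2)/8>0$. With $z=\cos2\pi\theta$, it follows that

$$
U_0:=-f_0*(\mu_0-\nu_0)=s\big(z^3-\tfrac32z\big).
$$

Let $I_1,I_2,I_3$ be the closed arcs of radius $1/100$ centered at the atoms of $\mu_0$. On each arc, $U_0$ is minimal exactly at the center. Let $\mathcal Q$ be the compact convex set of laws giving each $I_j$ the mass $\mu_0(I_j)$. The identity

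$$
D_0(\mu,\nu_0)=D_0(\mu_0,\nu_0)+\int U_0\,d(\mu-\mu_0)+D_0(\mu,\mu_0)
$$

shows that $\mu_0$ is the unique minimizer of $D_0(\cdot,\nu_0)$ on $\mathcal Q$.

Choose laws $\nu_\zeta$ with smooth positive densities that converge weakly to $\nu_0$ as $\zeta\downarrow0$. Let $\mu_\zeta$ minimize $D_\zeta(\cdot,\nu_\zeta)$ on $\mathcal Q$. By compactness and uniqueness, $\mu_\zeta\to\mu_0$ weakly. Hence $U_\zeta=-f_\zeta*(\mu_\zeta-\nu_\zeta)$ converges uniformly to $U_0$.

Optimality gives $\int U_\zeta\,d(\mu-\mu_\zeta)\ge0$ for all $\mu\in\mathcal Q$. So on each $I_j$, the law $\mu_\zeta$ is carried by the minimizers of $U_\zeta|_{I_j}$. For small $\zeta$ these lie within $1/200$ of the center.

Let $g$ be the nondecreasing generator of $\mu_\zeta$ that satisfies (G1). Every $\tilde g$ within $1/200$ of $g$ has its law in $\mathcal Q$, so $R(\tilde g)\ge R(g)$. Finally, $\mu_\zeta\ne\nu_\zeta$ because only the latter has full support. ∎

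### A.4 Proof of Theorem 2

*Proof of (A).* Suppose $g_1\in\mathcal M$ satisfies $R(g)-R(g_1)=e>0$. Note that $e\le\|f\|_\infty$, since $0\le R\le\|f\|_\infty$. Take $g_t$ from Lemma A.2, with $g_0=g$. By Lemma A.3,

$$
R'(g;g_t-g)\le R(g_t)-R(g)+\tfrac\Lambda2\|g_t-g\|^2\le-te+\tfrac\Lambda2L^2t^2 .
$$

Choose $\tilde g\in\mathcal C$ within $\delta$ of $g_t$. Then

$$
\Gamma(g)\ge te-\tfrac\Lambda2L^2t^2-2\ell\delta-2L^2t^2-2\delta^2\ge te-C_1t^2-C_1\delta,
$$

where we may take $C_1\ge\|f\|_\infty$. The choice $t=e/(2C_1)$ gives $e^2\le4C_1\{\Gamma(g)+C_1\delta\}$. Take the supremum over $g_1$.

*Proof of (B).* Now $\Delta=\mathcal E$. The function $\Phi_g-\Phi_q$ has mean zero in $\theta$ and derivative $\mu_{g,x}-\nu_x$. By Parseval's identity and (A.2),

$$
\mathcal E(g)\ge\frac\kappa{2B}\|\Phi_g-\Phi_q\|^2\ge\frac\kappa{2B}\|g-q\|_{L^1}^2 .
$$

The function $g-q$ is Lipschitz on $[0,1]^{d+1}$, with a constant depending only on $K$ and $L$. So there is a constant $e_0>0$ such that $\mathcal E(g)\le e_0$ implies $\|g-q\|_\infty\le\eta$.

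Put $\kappa_1=\kappa/(4B^2)$. Lemma A.3 gives $\mathcal E(g)\le\frac\Lambda2\|g-q\|^2$ on $\mathcal M$. It also gives $\mathcal E(g)\ge\kappa_1\|g-q\|^2$ when $\mathcal E(g)\le e_0$. Otherwise $\mathcal E(g)>e_0\ge e_0\|g-q\|^2$. This proves the equivalence.

To prove (3.1), let $g^*$ minimize $R$ on $\mathcal C$. There are two cases.

Suppose first that $\mathcal E(g)\le e_0$. Then $g$, $g^*$ and the segment between them lie within $\eta$ of $q$. With $h=g^*-g$, Lemma A.3 gives
$$R(g)-R(g^*)\le-R'(g;h)-\kappa_1\|h\|^2 .$$
Testing $\Gamma$ with $g+sh$, where $s=\min(1,\kappa_1)$, yields $\Gamma(g)\ge s\{R(g)-R(g^*)\}$.

Suppose next that $\mathcal E(g)>e_0$. With $C$ the constant in (A), set $\delta_0=\min\{1,e_0^2/(2C)\}$. Then (A) gives $\Gamma(g)\ge e_0^2/(2C)$, while $R(g)-R(g^*)\le\|f\|_\infty$. So (3.1) holds in both cases. ∎

### A.5 Proof of Theorem 3

For $g\in\mathcal C$, $h\in\mathcal C-\mathcal C$ and $u\ne v$ in $(0,1)$, define

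$$
\begin{aligned}
c_g(u,v)&=\tfrac12f'(g(x,u)-y)-\tfrac12\operatorname{sign}(u-v)\,f'(|g(x,u)-g(x,v)|),\\
\psi_{g,h}(x,y,u,v)&=c_g(u,v)\,h(x,u)+c_g(v,u)\,h(x,v).
\end{aligned}
$$

The second $f'$ is the derivative of $f|_{[0,1]}$. At an integer argument, the first is the one-sided derivative in the direction of $h(x,u)$. Then $|c_g|\le\ell$ and $|h|\le1$.

Write $\mathbf P$ and $\mathbf P_n$ for the population and empirical averages over $(x,y)$. Write $\mathbf U$ for the average over all $(X_i,Y_i,\varepsilon_{ij},\varepsilon_{ik})$ with $j\ne k$. When $g+h\in\mathcal C$, we have $\widehat R'(g;h)=\mathbf U\psi_{g,h}$ and $R'(g;h)=\iint\mathbf P\psi_{g,h}\,du\,dv$.

*Step 1: envelopes.* Let $I_g^j$ be the indicator that $g(x,u)-y$ or $g(x,v)-y$ lies within $j/n$ of an integer. For $\tau\in(0,1]$ put

$$
Z^j_{g,h}=\psi_{g,h}+C\big[\tau\{h(x,u)^2+h(x,v)^2\}+I_g^j+1/n\big].
$$

We use two facts. Each application enlarges $C$, independently of $\tau$, and there are only finitely many applications.

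1. Suppose $(g,h)$ and $(g^\circ,h^\circ)$ differ by at most $1/n$ at $(x,u)$ and at $(x,v)$. Then $Z^j_{g,h}\le Z^{j+1}_{g^\circ,h^\circ}$. This holds because $f'$ is bounded, and Lipschitz between consecutive integers.
2. The function $Z^j_{g,h}+\tau(Z^j_{g,h})^2$ is bounded above by $Z^j_{g,h}$ with a larger $C$. This holds because $\psi_{g,h}^2\le2\ell^2\{h(x,u)^2+h(x,v)^2\}$.

We take $\tau$ small enough for Lemma A.4 to apply to all these envelopes.

*Step 2: the noise draws.* The set $\mathcal C\times(\mathcal C-\mathcal C)$ is bounded and has dimension at most $2D_1D_2$. It therefore contains a $1/n$-net for $\|\cdot\|_\infty$ of log-cardinality at most $CD_1D_2\log n$. Let $(g^\circ,h^\circ)$ be the net point assigned to $(g,h)$.

Condition on the data. Following Hoeffding (1963), write $\mathbf U$ as an average, over permutations of the $m$ draws, of means of $n\lfloor m/2\rfloor$ independent terms. The maximum of an average is at most the average of the maxima. So Lemma A.4 and the two facts give, simultaneously for all $(g,h)$,

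$$
\mathbf U\psi_{g,h}\le\iint\mathbf P_nZ^1_{g^\circ,h^\circ}\,du\,dv+\Xi_1,\qquad \mathbf E\,\Xi_1\le\frac{CD_1D_2\log n}{\tau nm}.
$$

*Step 3: the data.* Fix $(u,v)$. The envelope depends on $(g^\circ,h^\circ)$ only through the four functions $g^\circ(\cdot,u)$, $g^\circ(\cdot,v)$, $h^\circ(\cdot,u)$ and $h^\circ(\cdot,v)$. Each ranges over a bounded subset of an affine space of dimension $D_1$. These quadruples contain a $1/n$-net of log-cardinality at most $CD_1\log n$.

Pass to this smaller net by fact 1, apply Lemma A.4 and fact 2, and pass back by fact 1. This shows that

$$
\Xi_2(u,v)=\max_{(g^\circ,h^\circ)}\big\{\mathbf P_nZ^1_{g^\circ,h^\circ}-\mathbf PZ^3_{g^\circ,h^\circ}\big\}
\quad\text{satisfies}\quad
\mathbf E\,\Xi_2(u,v)\le\frac{CD_1\log n}{\tau n}.
$$

*Step 4: conclusion.* We have $Z^3_{g^\circ,h^\circ}\le Z^4_{g,h}$. Also $\mathbf PI^4_g\le16B/n$, because $\nu_x$ has a bounded density. Integrate over $(u,v)$, and fix $\tau$ so small that $2BC\tau\le1$. We obtain a random variable $\Xi$ with $\mathbf E\,\Xi\le Cv_n\log n$ such that

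$$
\widehat R'(g;h)\le R'(g;h)+\|h\|^2+\Xi\qquad\text{whenever }g,\,g+h\in\mathcal C .
$$

For $g\in\mathcal S$ the left side is nonnegative, so $\Gamma(g)\le\Xi$. Part (A) now follows from Theorem 2(A) and Jensen's inequality. Part (B) follows from (3.1) and $\min_{\mathcal C}\mathcal E\le C\min_{g\in\mathcal C}\|g-q\|^2$. ∎

### A.6 Proof of Theorem 4

*The gradient.* Let $k_x\in V_1$ and $w_u\in V_2$ represent evaluation at $x$ and at $u$ in the $L^2$ inner products. Then $\int\|k_x\|^2dx=D_1$ and $\int\|w_u\|^2du=D_2$. Almost surely no $g_i(X_i,\varepsilon_{ij})-Y_i$ is an integer, and the gradient is

$$
\xi_i=k_{X_i}\otimes\frac2{m(m-1)}\sum_{j\ne k}c_{g_i}(\varepsilon_{ij},\varepsilon_{ik})\,w_{\varepsilon_{ij}}, \tag{A.6}
$$

with $c_{g_i}$ evaluated at $(X_i,Y_i)$. Given the past, $\mathbf E\langle\xi_i,h\rangle=R'(g_i;h)$ for $h\in\mathcal C-\mathcal C$.

Given also $(X_i,Y_i)$, the second factor in (A.6) is a U-statistic. Its mean is the projection onto $V_2$ of a function bounded by $2\ell$. By the permutation representation used above, its variance is at most $4\ell^2D_2/\lfloor m/2\rfloor$. Since $\mathbf E\|k_X\|^2\le BD_1$, we get $\mathbf E\|\xi_i\|^2\le\sigma^2:=Cnv_n$.

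*The recursion.* Following Davis and Drusvyatskiy (2019), we track the Moreau envelope

$$
M(g)=\min_{\tilde g\in\mathcal C}\{R(\tilde g)+\Lambda\|\tilde g-g\|^2\}.
$$

Let $\tilde g_i$ attain this minimum at $g_i$, and let $\gamma_i=\gamma/(i+1)$. Projection is nonexpansive, so

$$
M(g_{i+1})\le M(g_i)+2\Lambda\gamma_i\langle\xi_i,\tilde g_i-g_i\rangle+\Lambda\gamma_i^2\|\xi_i\|^2 .
$$

By Lemma A.3, $R'(g_i;\tilde g_i-g_i)\le M(g_i)-R(g_i)$.

Let $s=2/(3\Lambda)$. For $g,g+h\in\mathcal C$, the same lemma gives
$$M(g)\le R(g+sh)+\Lambda s^2\|h\|^2\le R(g)+s\{R'(g;h)+\|h\|^2\}.$$
Hence $R(g)-M(g)\ge s\,\Gamma(g)$.

Put $\Delta_i=\mathbf E\,R(g_i)-\min_{\mathcal C}R$ and $e_i=\mathbf E\,M(g_i)-\min_{\mathcal C}R$, so that $0\le e_i\le\Delta_i$. By (3.1) and $\gamma\ge3C_0$,

$$
e_{i+1}\le e_i-\frac{4\Delta_i}{i+1}+\frac{\Lambda\gamma^2\sigma^2}{(i+1)^2}\le\frac{i-1}{i+1}\,e_i-\frac{2\Delta_i}{i+1}+\frac{\Lambda\gamma^2\sigma^2}{(i+1)^2}.
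$$

Multiply by $i(i+1)$ and sum over $i\le n$. The terms in $e_i$ telescope, and

$$
\frac2{n(n+1)}\sum_{i=1}^n i\,\Delta_i\le\frac{\Lambda\gamma^2\sigma^2}{n+1}.
$$

By Theorem 2(B), $\mathcal E$ is comparable to the convex function $\|\cdot-q\|^2$. Jensen's inequality therefore transfers the bound to $\bar g$, and the theorem follows. ∎

### A.7 Proof of Corollary 1

Every law in $\mathcal P_\beta$ satisfies Assumptions 1 and 2. Indeed, $q\in\mathcal M$, and the conditional density $1/\partial_uq(x,\Phi_q(x,\theta))$ lies in $[1/B,B]$ and is uniformly Hölder continuous in $\theta$.

For $\mathcal C_J$ we have $v_n\le CJ^d(1+J/m)/n$. Theorems 3 and 4 and Lemma A.5 now give (A), (B) and the statement for fixed $m$.

Part (C) is the usual hypercube argument. Let $X$ be uniform and $J=\lceil n^{1/(2\beta+d)}\rceil$. Fix a nonzero smooth function $\phi$ supported in $(0,1)^d$. For $\mathbf b\in\{0,1\}^{J^d}$, indexed by $j\in\{0,\dots,J-1\}^d$, let

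$$
q_{\mathbf b}(x,u)=u+s_{\mathbf b}(x)\sin2\pi u,\qquad s_{\mathbf b}(x)=c_0J^{-\beta}\sum_j\mathbf b_j\,\phi(Jx-j).
$$

For small $c_0$ these laws belong to $\mathcal P_\beta$.

For small $|s|$, the density of $\varepsilon+s\sin2\pi\varepsilon$ modulo $1$ is bounded below and Lipschitz in $s$. So if two vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding samples is at most $Cc_0^2nJ^{-2\beta-d}$. This is at most $1/2$ for small $c_0$.

Let $T(s)=\int_0^1\cos2\pi(u+s\sin2\pi u)\,du$. Then $T'(0)=-\pi$, and for every law $\mu$,

$$
D(\mu,\nu_x)\ge a_1\{\operatorname{Re}\hat\mu(1)-T(s_{\mathbf b}(x))\}^2 .
$$

On the $j$-th cell, the two possible functions $T(s_{\mathbf b})$ are at squared $L^2$ distance at least $cJ^{-2\beta-d}$. Given any estimator, estimate $\mathbf b_j$ by the nearer of the two. Each wrong coordinate then contributes at least $c'J^{-2\beta-d}$ to the excess risk.

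By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the bound on the divergences forces the expected number of wrong coordinates to be at least $c''J^d$ for some $\mathbf b$. The worst-case expected excess risk is therefore at least of order $J^{-2\beta}$. ∎

## References

Baptista, R., Marzouk, Y. and Zahm, O. (2024). On the representation and learning of monotone triangular transport maps. *Found. Comput. Math.* 24.

Boufadène, S. and Vialard, F.-X. (2023). On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

Chizat, L., Colombo, M., Colombo, R. and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

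Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.

Delon, J., Salomon, J. and Sobolevski, A. (2010). Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.* 70.

Duong, R., Stein, V., Beinert, R., Hertrich, J. and Steidl, G. (2024). Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498.

Fatkhullin, I., He, N. and Hu, Y. (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.

Gneiting, T. (2013). Strictly and non-strictly positive definite functions on spheres. *Bernoulli* 19.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.

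*Identifiable conditional generative models with monotone Bernstein networks* (2026). arXiv:2612.09302.

Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.

Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Lin, Z. and Rigollet, P. (2026). Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Pathak, R., Roy, A. and Chakraborty, T. (2026). ANGLE: Angular neural generative learning via engression. arXiv:2607.12833.

Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. *Int. J. Forecast.* 39.

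Rosenzweig, M., Slepčev, D. and Wang, L. (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. *J. R. Stat. Soc. B* 87.

Steinwart, I. and Ziegel, J. F. (2021). Strictly proper kernel scores and characteristic kernels on compact spaces. *Appl. Comput. Harmon. Anal.* 51.

Tan, W., Li, B. and Xue, L. (2026). Belted engression: Sufficient dimension reduction for generative distributional regression. arXiv:2609.23789.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
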